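# Statistical Mechanics of Finite-Alphabet MAP Estimation: Linear Pseudogap and Infinitely Many Breaking Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum-a-posteriori (MAP) estimation over a finite alphabet in a linear system with Gaussian noise and a rotationally invariant matrix. The spectrum is bounded, has positive variance, and satisfies a condition at zero that holds for Gaussian and projector matrices. The utility function is arbitrary, provided that no three symbols tie in the scalar estimator. For every positive noise variance we prove two results. First, for every nearly optimal estimate, the large-system density of the decision margins vanishes linearly at zero. Second, the zero temperature susceptibility carried by replicas within normalized squared distance $\varepsilon$ is of order $\sqrt\varepsilon$, up to a factor $\sqrt{\log(1/\varepsilon)}$. Hence, no ansatz with finitely many steps of replica symmetry breaking describes the replica correlations at zero temperature. For finite alphabets, this settles the structural form of a conjecture of Bereyhi, Müller and Schulz-Baldes, without restriction to large compression rates. It also shows what their entropy test measures. The proofs use neither the replica method nor a formula for the free energy.

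## I. Introduction

Let a source vector $x\in\mathbb X^n$ be observed through
$$y=Ax+z,$$
where $A$ is a random $k\times n$ matrix and $z$ is white Gaussian noise. For a utility function $u$ and an estimation parameter $\lambda>0$, the MAP estimator returns a minimizer over $\mathbb X^n$ of
$$\mathcal E(v)=\frac1{2\lambda}\|y-Av\|^2+\sum_{i=1}^n u(v_i).$$
We take $\mathbb X$ to be finite. This covers jointly optimal multiuser detection, maximum likelihood detection in multi-antenna systems, and $\ell_p$ norm recovery of sparse finite alphabet sources.

### A. Corresponding Spin Glass

The estimator is the zero temperature limit of the Gibbs distribution proportional to $e^{-\beta\mathcal E(v)}$. Independent samples of this distribution are called replicas. The replica method predicts the large-system performance once a structure is postulated for their correlations. Replica symmetry (RS) was postulated in [2], [3], and one step of replica symmetry breaking (RSB) in [4], [5].

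Bereyhi, Müller and Schulz-Baldes [1] derived the prediction for any number $b$ of breaking steps and for rotationally invariant matrices. They found that its zero temperature entropy is, for every $b$, the same function of one scalar $\chi$. They used this entropy as a consistency test.

The derivation does not say which $b$ is correct. The conclusion of [1] conjectures that, where symmetry breaks, many steps are needed at large compression rates. For finite alphabets, the numerical study in [1] relies on RS.

### B. Rigorous Results and the Pseudogap

For rotationally invariant matrices, RS predictions have been proved for convex estimators [6] and for Ising spins at high temperature [7]. A variational formula for the free energy of orthogonally invariant Ising models at all temperatures was recently given in [8]. Algorithmic thresholds for non-convex estimation with Gaussian data are studied in [9].

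The closest result on the number of breaking steps is due to Auffinger, Chen and Zeng [10]. Starting from the Parisi formula, they proved that the zero temperature Parisi measure of Gaussian mixed $p$-spin models with Ising spins has infinite support. Their theorem gives no scaling law.

Physics predicts two such laws for the Sherrington–Kirkpatrick model. The density of the local fields in the ground state should vanish linearly at zero, which is called a pseudogap [11]–[13]. The order parameter should have a square-root singularity at small distances [14], which governs the sizes of equilibrium avalanches [15]. We know of no earlier proof of either law, or of infinitely many breaking steps, for the estimation problem above.

### C. Contribution and Outline

Under the constraints of Section II, we prove the following.

- Every nearly optimal estimate has a linear pseudogap, with upper and lower bounds that match up to constants.
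- The order parameter of the unperturbed spin glass obeys the square-root law at all small scales, up to the square root of a logarithm.
- Consequently, the number of breaking steps is infinite, and the scalar $\chi$ of [1] is zero.
- Nearly optimal estimates occur at every small distance scale from one another.

We use Gaussian integration by parts, as in Stein's method for local fields [16], and its standard analogue on the orthogonal group. We also use the Ghirlanda–Guerra identities [17] and Panchenko's ultrametricity theorem [18]. The use of many nearly orthogonal replicas to strengthen concentration is inspired by Subag [20].

Section II formulates the problem and Section III describes the approach. Section IV states the main results, and Section V applies them to the ansätze of [1]. The proofs are in the appendices.

### D. Notations

We write
$$L(t)=1+\max\{\log(1/t),0\},\qquad \delta(t)=\sqrt{tL(t)},\qquad \omega(t)=t\sqrt{L(t)},$$
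with $\delta(0)=\omega(0)=0$. Both $\delta$ and $\omega$ are increasing, $\omega$ is concave on $[0,1]$, and $\int_0^1dt/\omega(t)=\infty$.

The unit mass at $t$ is $\boldsymbol\delta_t$. The positive constants $c,C$ may change between lines. They depend only on the alphabet, $u$, $\lambda$, the noise variance, the limiting spectrum and the bounds on the eigenvalues.

## II. Problem Formulation

The system satisfies the following constraints.

(a) $\mathbb X\subset\mathbb R$ is finite with at least two symbols, and $x\in\mathbb X^n$ is deterministic and arbitrary.

(b) $J=A^{\mathsf T}A=UDU^{\mathsf T}$, where $U$ is Haar orthogonal and $D$ is deterministic, diagonal and uniformly bounded. The eigenvalue distribution converges to a law $F_J$ with mean one and variance $\kappa>0$.

(c) Either the eigenvalues are bounded away from zero, or $\int t^{-1}dF_J(t)=\infty$.

(d) $z\sim\mathcal N(0,\lambda_0I)$ is independent of $A$, and $\lambda_0>0$.

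(e) For no real $t$ do three symbols simultaneously minimize $\frac12(t-a)^2+\lambda u(a)$ over $a\in\mathbb X$.

Random sources and spectra are treated by conditioning on them. Constraint (c) holds whenever the compression rate $\lim n/k$ exceeds one, since $F_J$ then has an atom at zero. It also holds for i.i.d. Gaussian matrices at every rate. Constraint (e) always holds for convex $u$. For any given $u$, it excludes at most finitely many values of $\lambda$.

### A. Decision Margins

For $v\in\mathbb X^n$, put
$$g=A^{\mathsf T}(y-Av),\qquad \tilde y=v+g .$$
Thus, $\tilde y_i$ is the matched filter output after the interference has been cancelled with the decisions $v$. The scalar threshold between two symbols is
$$\tau(a,a')=\frac{a+a'}2+\lambda\,\frac{u(a')-u(a)}{a'-a}.$$
Let $\tau_+(a)=\min_{a'>a}\tau(a,a')$ and $\tau_-(a)=\max_{a'<a}\tau(a,a')$.

**Definition II.1 (Margins).** The margins of $v$ are
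$$f_{i,+}=\tau_+(v_i)-\tilde y_i,\qquad f_{i,-}=\tilde y_i-\tau_-(v_i).$$
A margin is omitted when there is no symbol on that side of $v_i$. The margin law is $\pi_v=n^{-1}\sum_{i,\pm}\boldsymbol\delta_{f_{i,\pm}}$.

We call $v$ *$\eta$-optimal* if $\mathcal E(v)\le\min\mathcal E+\eta n$.

### B. Order Parameter

Let $\langle\cdot\rangle$ average over replicas, and let $\mathsf E$ average over the quenched variables. For two replicas, put $S=\|v-v'\|^2/n$.

**Definition II.2 (Order parameter).** Let $\beta=\beta_n\to\infty$, with $\beta_n$ bounded by a polynomial in $n$. An order parameter is any subsequential weak limit $\nu$ of
$$\nu_n=\tfrac\beta2\,\mathsf E\langle S\,\boldsymbol\delta_S\rangle .$$
Its susceptibility at resolution $s>0$ is
$$\chi(s)=\int\min\{1,s/s'\}\,\nu(ds')=\lim\tfrac\beta2\,\mathsf E\langle\min\{S,s\}\rangle,$$
and $\chi(0)=\nu(\{0\})$.

Lemma B.1 shows that the masses of $\nu_n$ are bounded, so order parameters exist. Slowly growing $\beta_n$ reproduces the order of limits in [1].

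Under the $b$RSB structure, $S$ takes at most $b+1$ values, the smallest being $2\chi/\beta$. Then $\nu$ consists of $\chi\boldsymbol\delta_0$ and at most $b$ further atoms, and $\chi(s)$ is piecewise affine.

## III. Statistical Mechanical Approach

In this section and in the appendices we set $\lambda=1$, by absorbing $\lambda$ into $u$ and $\beta$. Write
$$w=v-x,\qquad h=A^{\mathsf T}z,\qquad K=J-I .$$
Then $g=h-Jw$, and up to an additive constant
$$\mathcal E(v)=\tfrac12w^{\mathsf T}Jw-h\cdot w+\sum_iu(v_i).$$

We do not assume that the margin law is self averaging. Instead, we select each of its possible limits by a weak penalty.

Let $\mathcal K$ be the weakly compact set of measures on $\mathbb R$ with mass in $[1,2]$ and second moment at most $C$. With probability at least $1-e^{-cn}$, we have $\|h\|^2\le Cn$, and then every $\pi_v$ lies in $\mathcal K$.

Choose smooth compactly supported functions $F_j$, with $C^2$ norm at most one, whose span is dense in $C_0(\mathbb R)$. Weak convergence on $\mathcal K$ is metrized by
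$$\operatorname{dist}(\pi,\pi')^2=\sum_{j\ge1}2^{-j}\Big(\int F_j\,d(\pi-\pi')\Big)^2 .$$

**Definition III.1 (Attainable law).** A law $\pi\in\mathcal K$ is attainable if, for every $\eta>0$,
$$\limsup_{n\to\infty}\frac1n\log\Pr\{\text{some $\eta$-optimal $v$ has }\operatorname{dist}(\pi_v,\pi)<\eta\}=0 .$$

**Definition III.2 (Tilted spin glass).** The spin glass tilted towards $\pi$ has weights $\exp\{-\beta(\mathcal E+\Pi)+W\}$, where
$$\Pi(v)=\theta n\operatorname{dist}(\pi_v,\pi)^2,\qquad \theta=\beta^{-2/3},$$
$$W(v)=n^{1/3}\sum_{p\ge1}2^{-p}t_pG_p(v)+n^{-1/2}\sum_{j=1}^5t_j'X_j(v).$$
Here $t_p,t_j'\in[1,2]$. The $G_p$ are centered Gaussian processes with covariance $e^{-pS}$, independent of each other and of $(A,z)$. The $X_j$ are $\|w\|^2$, $w^{\mathsf T}Jw$, $w^{\mathsf T}J^2w$, $h\cdot w$ and $h^{\mathsf T}Jw$.

Since $\theta\beta\to\infty$, the penalty selects $\pi$. Since $\theta\sqrt\beta\to0$, it disappears from the integration by parts formulas. The tilt is only a device of proof, and all results below concern the original system.

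## IV. Main Results

### A. Linear Pseudogap

**Proposition IV.1.** *Let the system satisfy (a)–(e). There are $c,C,r_1>0$ with the following property. For all $0<r<r'\le r_1$ there is $\eta>0$ such that, for large $n$ and with probability at least $1-e^{-\eta n}$, every $\eta$-optimal vector $v$ satisfies*
$$\pi_v((-\infty,r])\le Cr^2,\qquad c\,(r'^2-r^2)\le\pi_v((r,r'])\le C\,(r'^2-r^2).$$

**Proof.** See Appendix D. The argument combines three estimates for the tilted spin glass.

1. A balance equation expresses the density of the margins through the symbols on which two replicas disagree (Appendix B).
2. A sum rule shows that the difference $d$ of two replicas at distance $s$ has, on average, $-d^{\mathsf T}Kd/\|d\|^2\ge c\chi(s)$ (Appendix C).
3. Counting many replicas at once bounds the same quantity by $\sqrt s$ times a logarithmic function of the number of small margins (Appendix C).

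Together, these estimates bound that logarithm by a constant and then exclude large gaps between the replica distances. ▲

In particular, the proposition applies to the MAP estimate. The fraction of its decisions with margin below a small $r$ is of order $r^2$.

### B. Square-Root Law

**Proposition IV.2.** *Let the system satisfy (a)–(e). There are $c,C,\varepsilon_1>0$ such that every order parameter satisfies, for $0<\varepsilon\le\varepsilon_1$,*
$$c\sqrt\varepsilon\le\chi(\varepsilon)\le C\sqrt{\varepsilon L(\varepsilon)},\tag{1}$$
$$c\sqrt{\varepsilon/L(\varepsilon)}\le\nu([0,\varepsilon])\le C\sqrt{\varepsilon L(\varepsilon)}.\tag{2}$$
*In particular, $\nu(\{0\})=0$, and the support of $\nu$ meets $[c\varepsilon/L(\varepsilon)^2,\varepsilon]$.*

**Proposition IV.3.** *Let the system satisfy (a)–(e). There are $c,\varepsilon_1>0$ such that, for every $0<\varepsilon\le\varepsilon_1$ and $\eta>0$, with probability tending to one there are two $\eta$-optimal vectors with $c\varepsilon\le S\le\varepsilon$.*

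**Proof.** Both propositions are proved in Appendix E. ▲

## V. Consequences for the RS and RSB Ansätze

### A. Number of Breaking Steps

**Corollary V.1.** *Let the system satisfy (a)–(e). For every $b\ge0$ there is $\beta_b$ such that, at any fixed $\beta\ge\beta_b$, no subsequential large-system limit of the law of $S$ is supported on $b+1$ points.*

**Proof.** Otherwise, a diagonal sequence gives an order parameter with at most $b+1$ atoms. Its susceptibility is affine near zero. The upper bound in (1) forces the intercept to vanish, and then the lower bound fails. ▲

Thus, for finite alphabets, each of the RS, 1RSB and $b$RSB structures of [1] fails at low temperature. This holds at small compression rates and small noise variances too. The resulting formulas may still be numerically accurate.

### B. Consistency Test

With $\mathrm R_J$ the R-transform of $F_J$, the zero temperature entropy derived in [1] is
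$$\mathrm H^0(\chi)=\frac{\chi}{2\lambda}\Big[\mathrm R_J\Big(-\frac\chi\lambda\Big)-\int_0^1\mathrm R_J\Big(-\frac{\chi t}\lambda\Big)dt\Big]=-\frac{\kappa\chi^2}{4\lambda^2}+O(\chi^3).$$
By Proposition IV.2, the true value of its argument is $\nu(\{0\})=0$. Hence, every order parameter passes the test.

Now merge all distances up to $\varepsilon$ into the innermost block, so that the argument becomes $\nu([0,\varepsilon])$. For small $\varepsilon$, (2) gives
$$c\,\varepsilon/L(\varepsilon)\le-\mathrm H^0\big(\nu([0,\varepsilon])\big)\le C\,\varepsilon L(\varepsilon).$$
Up to a logarithm, the entropy deficit of a truncated order parameter therefore equals the fraction of symbols on which its unresolved replicas can differ.

## VI. Conclusion

Under (a)–(e), finite alphabet MAP estimation has a linear pseudogap and infinitely many breaking steps. The exponents do not depend on the alphabet, the utility function, the spectrum or the noise variance.

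Three questions are not settled here. The logarithm in (1) is removed only for the tilted spin glass. We do not show that the support of $\nu$ contains an interval. Finally, continuous alphabets, such as that of the sparse Gaussian source in [1], are outside our setting.

## Appendix A: Typical Realizations

All quantities depend on the data only through $(J,h)$. We may write $h=U(\lambda_0D)^{1/2}z_0$, with $z_0\in\mathbb R^n$ standard Gaussian and independent of $U$. We may also take $U$ Haar on $SO(n)$.

If $F$ is $l$-Lipschitz on $SO(n)$ in the Frobenius norm, then [21, Theorem 5.17]
$$\Pr\{|F-\mathsf EF|\ge Cl\sqrt{t/n}\}\le2e^{-t}.\tag{3}$$

Minima of $\mathcal E$ or $\mathcal E+\Pi$ over deterministic sets are $C\sqrt n$-Lipschitz in $z_0$ and $C\sqrt n(\sqrt n+\|h\|)$-Lipschitz in $U$. By (3) and Gaussian concentration, they deviate from their means by $\eta n$ with exponentially small probability. The same holds for minima over pairs of vectors. We refer to this as *concentration of minima*.

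**Lemma A.1.** *Let $\xi=J^{-1}h$ if the eigenvalues are bounded away from zero, and $\xi=h$ otherwise. Outside an event of probability $e^{-c\sqrt n}$, the following hold for all $T\subset\{1,\dots,n\}$ and $d\in(\mathbb X-\mathbb X)^n$.*

- (T1) $\|h\|^2=(\lambda_0+o(1))n$, and $\sum_{i\in T}|\xi_i|\le Cn\,\omega(|T|/n)+o(n)$.
- (T2) $\|K_{TT}\|+\|(K^2-\kappa I)_{TT}\|\le C\delta(|T|/n)+o(1)$.
- (T3) $d^{\mathsf T}Jd\ge c\|d\|^2$.

**Proof.** The norms of $h$ and $\xi$ concentrate, and the direction of $\xi$ is uniform. A signed sum of $m$ entries of $\xi$ therefore has tail $e^{-ct^2/m}$ when $\|\xi\|^2\le Cn$. A union bound over at most $(2en/m)^m$ signed sets gives (T1).

For a unit vector $a$, the forms $a^{\mathsf T}Ka$ and $a^{\mathsf T}K^2a$ are $C$-Lipschitz in $U$, with means $o(1)$ and $\kappa+o(1)$. Apply (3), with $t=CmL(m/n)+\sqrt n$, to a $1/4$-net for each support of size $m$. This gives (T2).

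By (b), at least $m=\lfloor cn\rfloor$ eigenvalues exceed $1/2$. The squared projection of a uniform unit vector on $m$ dimensions is below $\eta$ with probability at most $(C\eta)^{m/2}$. For small $\eta$, a union bound gives (T3). ∎

Since $\beta$ is polynomially bounded, the exceptional event is negligible in all expectations below.

For two vectors $v,v'$, write $[X]=X(v')-X(v)$ and $d=[v]$. Unprimed quantities are evaluated at $v$. The support size of $d$, $\|d\|_1$ and $\|d\|^2$ are comparable. We have $[g]=-Jd$, $[\tilde y]=-Kd$, and
$$[\mathcal E]=\sum_{i:d_i\ne0}d_i\big(\tau(v_i,v_i')-\tilde y_i\big)+\tfrac12d^{\mathsf T}Kd .\tag{4}$$

If $d_i\neq0$, call the margin of $v$ on the side of $v_i'$ its *forward* margin $f_i$. The other margin of $v$, if it exists, is *backward*. Let $f_i'$ be the forward margin of $v'$ towards $v$. Comparing both thresholds with $\tau(v_i,v_i')$ gives
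$$f_i+f_i'\le-\operatorname{sgn}(d_i)(Kd)_i .\tag{5}$$

Finally, negative margins are rare:
$$\text{for each $\eta>0$, all $o(1)$-optimal $v$ satisfy }\pi_v((-\infty,-\eta])=o(1).\tag{6}$$
Indeed, moving $\rho n$ such coordinates across their thresholds changes $\mathcal E$ by at most $\rho n(-c\eta+C\delta(\rho)+o(1))$, by (4) and (T2). For small fixed $\rho$, this contradicts $o(1)$-optimality.

## Appendix B: Balance Equation

An *admissible sequence* consists of original or tilted spin glasses with $n\to\infty$ and polynomially bounded $\beta\to\infty$. For the original spin glass, put $\theta=0$ and $W=0$.

A union bound gives $\max|W|\le Cn^{5/6}$ with exponentially high probability. There are $|\mathbb X|^n$ states. So, outside an event of exponentially small probability, a replica satisfies
$$(\mathcal E+\Pi)(v)\le\min(\mathcal E+\Pi)+Cn/\beta .\tag{7}$$
In particular, it is $C(\theta+1/\beta)$-optimal.

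**Lemma B.1.** *Along an admissible sequence, $\beta\mathsf E\langle S\rangle\le C$. Let $\varphi_i=\varphi(v_i,\tilde y_i)$, with $\varphi$ smooth and compactly supported in its second argument, and let $\varphi_i'$ be the derivative in that argument. Then*
$$\Big|\mathsf E\Big\langle\sum_i\varphi_i'-\beta\,\varphi\cdot d\Big\rangle\Big|\le C\,\mathsf E\Big\langle\sum_i|\varphi_i\xi_i|\Big\rangle+o(n).$$

**Proof.** For any derivative $\partial$ with respect to the data,
$$\partial\langle X\rangle=\langle\partial X\rangle+\big\langle X\,[\beta\,\partial(\mathcal E+\Pi)-\partial W]\big\rangle .$$
Exchanging the replicas gives $\langle X[Y]\rangle=-\frac12\langle[X][Y]\rangle$.

Call a vector $p(v)$ *regular* if $\|p\|=O(\sqrt n)$ and $\|[p]\|=O(\|d\|)$ on the typical event. The vectors $w$, $g$ and $\varphi$ are regular. The penalty depends on the data only through $g$. Its gradient is $\nabla_g\Pi=\theta\gamma$, where $\gamma$ is regular by the $C^2$ bounds on the $F_j$.

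*Step 1: Varying the noise.* Given $J$, the covariance of $h$ is $\lambda_0J$. Gaussian integration by parts gives
$$\mathsf E\langle w\cdot h\rangle=\tfrac{\lambda_0\beta}2\,\mathsf E\langle d^{\mathsf T}Jd-\theta\,d^{\mathsf T}J[\gamma]\rangle+O(\sqrt n).$$
By (T3), $\beta\mathsf E\langle\|d\|^2\rangle\le Cn$. This bound also holds at any sufficiently large fixed $\beta$.

For regular $p$, the same calculation gives
$$\lambda_0^{-1}\mathsf E\langle p\cdot h\rangle=\mathsf E\langle\operatorname{tr}(J\nabla_hp)-\beta\,p^{\mathsf T}Jd\rangle+o(n).\tag{8}$$
Here $\Pi$ contributes $O(\theta\beta\sqrt n\,\mathsf E\langle\|d\|\rangle)=O(\theta\sqrt\beta\,n)$, and $W$ contributes $O(\sqrt n)$.

If the eigenvalues are bounded away from zero, the choice $p=J^{-1}\varphi$ proves the lemma. From now on, assume $\int t^{-1}dF_J=\infty$.

*Step 2: Two scalars that replicas share.* Put $m=h\cdot w/n$ and $\alpha=h\cdot g/n$. For $j\in\{0,1\}$, let $q=J^jh$. Let $\partial$ be the derivative in $z_0$ in the direction $D^jz_0$, so that $\partial h=q$. For $X=\langle q\cdot w\rangle/n$, integration by parts gives
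$$\mathsf E\,\partial X=\mathsf E\,X\,(z_0^{\mathsf T}D^jz_0-\operatorname{tr}D^j)=O(\sqrt n).$$
The left side equals $\frac\beta{2n}\mathsf E\langle(q\cdot d)^2\rangle+O(\theta n+\sqrt n)$. Since $[m]=h\cdot d/n$ and $[\alpha]=-h^{\mathsf T}Jd/n$, we obtain
$$\beta\,\mathsf E\langle[m]^2+[\alpha]^2\rangle=o(1).$$

Let $Y$ be a smooth function of $(\alpha,m)$ with polynomial growth. Let $p,\tilde p$ be regular, and let $M$ be a bounded function of $J$. Exchanging replicas and applying Cauchy–Schwarz gives
$$\beta\,\mathsf E\langle[Y]\,p(v)\cdot\tilde p(v')\rangle=o(n),\tag{9}$$
$$-\beta\,\mathsf E\langle Y\,w^{\mathsf T}Md\rangle=\tfrac\beta2\,\mathsf E\langle Y\,d^{\mathsf T}Md\rangle+o(n).\tag{10}$$
For (9), write $\tilde p(v')=\tilde p+[\tilde p]$. For (10), use $2w^{\mathsf T}Md=[w^{\mathsf T}Mw]-d^{\mathsf T}Md$.

*Step 3: Rotating the matrix.* For antisymmetric $\Omega$, let $\partial_\Omega$ be the derivative along $U\mapsto e^{t\Omega}U$. Then
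$$\partial_\Omega h=\Omega h,\quad \partial_\Omega J=\Omega J-J\Omega,\quad \partial_\Omega g=\Omega g+J\Omega w,\quad \partial_\Omega\mathcal E=-w^{\mathsf T}\Omega g .$$
Write $\partial_{ij}$ when $\Omega=e_ie_j^{\mathsf T}-e_je_i^{\mathsf T}$, and set $\mathcal L_i=n^{-1}\sum_jh_j\partial_{ij}$. Haar invariance gives $\sum_{i,j}\mathsf E\,\partial_{ij}\langle p_ih_j\rangle=0$. Moreover,
$$\sum_j\partial_{ij}h_j=-(n-1)h_i,\qquad \mathcal L_i\mathcal E=-(\alpha w_i-mg_i),$$
$$[\alpha w-mg]=(\alpha I+mJ)d+[\alpha]w'-[m]g'.$$
The last two terms are negligible by (9). The contributions of $\Pi$ and $W$ are bounded as in Step 1. Hence, for regular $p$,
$$\mathsf E\langle p\cdot h\rangle=\mathsf E\Big\langle\sum_i\mathcal L_ip_i-\beta\,p^{\mathsf T}(\alpha I+mJ)d\Big\rangle+o(n).\tag{11}$$
In (8) and (11), differentiating a scalar factor $Y(\alpha,m)$ of $p$ contributes only $O(1)$.

*Step 4: $\alpha$ stays away from zero.* Fix $\eta\in(0,\lambda_0/4)$. Let $Y_0(\alpha)\in[0,1]$ be smooth, equal to one near zero, and supported in $[-\eta,\eta]$. Put $G=(J+\eta I)^{-1}$ and $N_0=\beta\mathsf E\langle Y_0\|d\|^2\rangle$. Direct differentiation gives
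$$\sum_i\mathcal L_i(Gw)_i=h^{\mathsf T}Gw-m\operatorname{tr}G+O(1).$$
Use (11) with $p=Y_0Gw$, followed by (10). Since $\|G(\alpha I+mJ)\|\le1+|m|$ on the support of $Y_0$,
$$\operatorname{tr}G\;\mathsf E\langle Y_0m\rangle\le C_1N_0+o(n).$$
On the other hand, (8) with $p=Y_0w$, together with (10) and (T3), gives
$$n\,\mathsf E\langle Y_0m\rangle\ge c_1N_0-o(n).$$
The constants $c_1,C_1$ do not depend on $\eta$. Choose $\eta$ with $\int(t+\eta)^{-1}dF_J>2C_1/c_1$. Then $N_0=o(n)$.

Now (8) and (10), with $p=Y_0Jw$, give $\mathsf E\langle Y_0h^{\mathsf T}Jw\rangle=o(n)$. But $h^{\mathsf T}Jw=\|h\|^2-n\alpha\ge\lambda_0n/2$ on the support of $Y_0$. Hence $\mathsf E\langle Y_0\rangle\to0$. Since $|\varphi\cdot d|=O(\|d\|^2)$, it follows that
$$\mathsf E\Big\langle Y_0\Big(\sum_i\varphi_i'-\beta\varphi\cdot d\Big)\Big\rangle=o(n).\tag{12}$$

*Step 5: Combining the identities.* Put $Y=(1-Y_0)/\alpha$, which is bounded and smooth. We have
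$$\sum_i\mathcal L_i\varphi_i=\sum_i(\alpha+mJ_{ii})\varphi_i'+O(1).$$
Subtract (8) with $p=Ym\varphi$ from (11) with $p=Y\varphi$. The terms containing $J$ cancel, leaving
$$\mathsf E\Big\langle(1-Y_0)\Big(\sum_i\varphi_i'-\beta\varphi\cdot d\Big)\Big\rangle=\mathsf E\langle Y(1-m/\lambda_0)\,\varphi\cdot h\rangle+o(n).$$
Adding (12) completes the proof. ∎

Define
$$\Lambda_n^+=\frac\beta n\,\mathsf E\Big\langle\sum_{i:d_i\ne0}|d_i|\,\boldsymbol\delta_{(S,f_i)}\Big\rangle,$$
and define $\Lambda_n^-$ likewise with the backward margins. The first marginal of $\Lambda_n^+$ lies between $c\nu_n$ and $C\nu_n$. That of $\Lambda_n^-$ is at most $C\nu_n$.

Compactify the margin axis of $\Lambda_n^\pm$. Pass to a subsequence along which $\nu_n\to\nu$, $\Lambda_n^\pm\to\Lambda^\pm$ and $\mathsf E\langle\pi_v\rangle\to\bar\pi$. By (6), $\bar\pi$ is carried by $[0,\infty)$. Write
$$P(r)=\bar\pi([0,r]),\qquad \Lambda^\pm(r)=\Lambda^\pm([0,\infty)\times[0,r]).$$

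**Lemma B.2.** *Suppose that the spin glass is the original one, or that $\nu(\{0\})=0$. Then $\bar\pi$ has a right-continuous density $p$, and for $r\geq0$*
$$|p(r)-\Lambda^+(r)+\Lambda^-(r)|\le C\omega(P(r)).\tag{13}$$
*There is a constant $C_0$ such that, for $s>0$,*
$$\Lambda^+(C_0\delta(s))\ge c\,\nu([0,s]).\tag{14}$$
*Suppose further that $Q>0$ and $\beta\Pr\{\pi_v((-\infty,r'])>Q\}\to0$ for some $r'>r$. Then*
$$\Lambda^+(r)\le C\chi(Q).\tag{15}$$
*If in addition $Q\le Cr^2$ and $r$ is small, then*
$$\Lambda^-(r)\le CrL(r)\chi(r).\tag{16}$$

**Proof.** We first show that coordinates with a margin below $-\eta$, in either replica, contribute $o(1)$ to $\Lambda_n^\pm$.

In the original spin glass, changing such a coordinate lowers the energy by at least $c\eta$, by (4) and (T2). Conditioning on the other coordinates bounds its Gibbs probability by $|\mathbb X|e^{-c\beta\eta}=o(1/\beta)$. In the other case, (6) bounds the contribution by $C\beta\mathsf E\langle\min\{S,o(1)\}\rangle+o(1)$. This tends to zero because $\nu(\{0\})=0$.

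Apply Lemma B.1 to $\varphi_i=F(f_{i,-})-F(f_{i,+})$, with $F$ smooth and compactly supported. By (T1) and Jensen's inequality,
$$\Big|\int F'\,d\bar\pi+\int F(f)\,d(\Lambda^+-\Lambda^-)\Big|\le C\|F\|_\infty\,\omega(\bar\pi(\operatorname{supp}F)).$$
Thus, $\bar\pi$ has a density of bounded variation. Letting $F$ decrease to the indicator of $[-1,r]$ proves (13).

By (5), a forward margin above $r$ requires $f_i'\le-r/2$ or $|(Kd)_i|\ge r/2$. The first case is negligible. By (T2), the second occurs for at most $C(\delta(S)+o(1))^2\|d\|^2/r^2$ coordinates in the support of $d$. Therefore
$$\Lambda^+(ds\times(r,\infty])\le C\delta(s)^2r^{-2}\,\nu(ds).\tag{17}$$
This proves (14).

The two margins of an interior symbol $a$ sum to $\tau_+(a)-\tau_-(a)$, which is nonzero by (e). So a backward margin near zero forces the forward margin away from zero. Negative forward margins are negligible. Hence (17) gives, for some $r_0>0$,
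$$\Lambda^-(ds\times[0,r_0])\le C\delta(s)^2\,\nu(ds).\tag{18}$$

Under the further hypothesis, at most $Cn\min\{S,Q\}$ margins below $r'$ enter the sums defining $\Lambda_n^\pm$, outside a negligible event. Thus
$$\Lambda^\pm(ds\times[0,r])\le C\min\{1,Q/s\}\,\nu(ds).$$
This proves (15). For (16), use this bound when $s>r$ and (18) when $s\le r$. ∎

## Appendix C: The Tilted Spin Glass

For an attainable law $\pi$, define
$$Z(s)=\int e^{-\max\{f,0\}/\sqrt s}\,\pi(df),\qquad \ell(s)=\sqrt{s\log\big(e+Z(s)/s\big)} .$$

**Lemma C.1.** *There is $s_0>0$ such that every attainable $\pi$ admits an admissible tilted sequence, with $\nu_n\to\nu$, for which:*

1. *$\beta\Pr\{\operatorname{dist}(\pi_v,\pi)>\eta\}\to0$ for every $\eta>0$;*
2. *$\nu(\{0\})=0$;*
3. *every $s\in\operatorname{supp}\nu\cap(0,s_0)$ satisfies $\chi(s)\le C\ell(s)$ and $\pi((-\infty,C\ell(s)])\ge cs$.*

**Proof.** We first let $n\to\infty$ at a fixed large $\beta$. The symbol $o_\beta(1)$ denotes an error that tends to zero when subsequently $\beta\to\infty$, locally uniformly in $s>0$.

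*Step 1: The tilt selects $\pi$.* Let $\Delta=\min(\mathcal E+\Pi)-\min\mathcal E\ge0$. By attainability and concentration of minima, $\mathsf E\Delta=o(n)$ along a subsequence. By (7), outside an event of exponentially small probability,
$$\operatorname{dist}(\pi_v,\pi)^2\le C/(\theta\beta)=o_\beta(1).\tag{19}$$

*Step 2: Ghirlanda–Guerra identities.* We recall the perturbation argument of [19, Section 3.2], because our test functions also depend on $(J,h)$.

Fix $p$ and put $a=2^{-p}n^{1/3}$. Let $\psi$ be the log-partition function, viewed as a function of $t_p\in[0,3]$. It is convex, and $\psi''$ is $a^2$ times the Gibbs variance of $G_p$. Gaussian integration by parts gives $|\mathsf E\psi'|\le Ca^2$. Concentration gives $\mathsf E|\psi-\mathsf E\psi|\le C_\beta\sqrt n$.

Comparing $\psi'$ with its difference quotients of step $\eta\le1$ gives
$$\int_1^2\mathsf E|\psi'-\mathsf E\psi'|\,dt_p\le C_\beta(\sqrt n/\eta+\eta a^2).$$
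Take $\eta=n^{1/4}/a$, and integrate $\mathsf E\psi''$ to control the Gibbs variance. Then
$$\int_1^2\mathsf E\big\langle|G_p-\mathsf E\langle G_p\rangle|\big\rangle\,dt_p\le C_\beta n^{1/4}=o(a).$$
Similarly, differentiation in $t_j'$ shows that the expected Gibbs variance of $X_j/n$ has integral $O(n^{-1/2})$. Choose the coefficients, depending on $n$, so that all these normalized errors tend to zero.

Call a function of finitely many replicas and of $(J,h)$ a *mark* if it is bounded on the typical event. Pass to a subsequence along which all marks used below converge jointly in law. The limiting array is exchangeable. Let $\zeta$ be the limiting law of $S$.

Integrate $G_p(v^1)$ by parts against a bounded function of the marks of $N$ replicas. Since polynomials in $e^{-S}$ are dense, we obtain:
$$\text{given the marks of replicas }1,\dots,N,\qquad S_{1,N+1}\sim\frac1N\Big(\zeta+\sum_{l=2}^N\boldsymbol\delta_{S_{1l}}\Big).\tag{20}$$

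Panchenko's theorem [18], with the Dovbysh–Sudakov representation [19], states the following. A bounded, exchangeable, positive semidefinite array $R$ that satisfies the Ghirlanda–Guerra identities obeys $R_{12}\ge\min\{R_{13},R_{23}\}$ almost surely. Applying it to $R=e^{-S}$ gives
$$S_{12}\le\max\{S_{13},S_{23}\}.\tag{21}$$

*Step 3: A sum rule.* For the difference $d$ of replicas $a$ and $b$, put
$$B_{ab}=d^{\mathsf T}Kd/n,\qquad V_{ab}=\|Kd\|^2/n .$$
By (T2), in the limit
$$|B|+|V-\kappa S|\le C\delta(S)\,S.\tag{22}$$
Define
$$\varrho(s)=\frac{\mathsf E(-B_{12}\mid S_{12}=s)}s,\qquad \chi_\beta(s)=\frac\beta2\int\min\{s',s\}\,\zeta(ds').$$
We claim that, for a small constant $s_0$ and $\zeta$-almost every $s\in(0,s_0)$,
$$\varrho(s)\ge c\chi_\beta(s)-C\theta\sqrt\beta .\tag{23}$$

Let $d=v^2-v^1$, and let $\Xi=\Xi(S_{12})\ge0$ be continuous and supported in $(0,s_0)$. We expand the identity
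$$n^{-2}\sum_{i,j}\mathsf E\,\partial_{ij}\langle\Xi\,(Kd)_id_j\rangle=0 .$$
Differentiating $K$ gives $n\,d^{\mathsf T}Kd-\|d\|^2\operatorname{tr}K=n^2(B_{12}+o(1))$. Differentiating the weights involves $\Omega=(Kd)d^{\mathsf T}-d(Kd)^{\mathsf T}$.

By Step 2, the replicas share the values $X_j/n$. In particular, $h\cdot d$ and $h^{\mathsf T}Kd$ are $o(n)$. For replica $l$, it follows that
$$-\partial_\Omega\mathcal E(v^l)=(w^l\cdot d)(w^l\cdot K^2d)-(w^l\cdot Kd)^2+o(n^2)=\tfrac{n^2}4\big(T_l+o(1)\big),$$
where
$$T_l=(S_{1l}-S_{2l})(V_{1l}-V_{2l})-(B_{1l}-B_{2l})^2 .$$
Note that $T_1=T_2=S_{12}V_{12}-B_{12}^2$. Put $Y_l=\partial_\Omega\Pi(v^l)/(\theta n^2)$. The term $W$ contributes $o(1)$, so in the limit
$$\mathsf E\,\Xi\,(-B_{12})=\tfrac\beta2\,\mathsf E\,\Xi\,(T_1-T_3)-\beta\theta\,\mathsf E\,\Xi\,(Y_1+Y_2-2Y_3).\tag{24}$$

Write $s=S_{12}$. By (21), there are three cases.

- If $S_{13}=S_{23}\ge s$, then $T_3\le0$. By (22), $T_1-T_3\ge cs^2$.
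- If $S_{23}=s'<s$, then $S_{13}=s$. Both this event and $\Xi$ are invariant under exchanging replicas 2 and 3. The average of $T_1-T_3$ under this exchange is
$$\tfrac12s'(V_{12}+V_{13})+(s-s')V_{23}-B_{23}(B_{12}+B_{13})+B_{23}^2 .$$
By (22), this is at least $css'$.
- The case $S_{13}<s$ is symmetric to the second.

By (20), each of the last two cases has conditional law $\frac12\zeta(ds')$ on $[0,s)$. The first has probability $\zeta([s,\infty))$. So the first term on the right of (24) is at least $c\,\mathsf E\,\Xi S_{12}\chi_\beta(S_{12})$.

For the second term, regularity of $\gamma$ gives $|Y_a-Y_b|\le Cs\sqrt{S_{ab}}$. Therefore
$$Y_1+Y_2-2Y_3=(Y_1-Y_2)\big(\mathbf 1\{S_{23}<s\}-\mathbf 1\{S_{13}<s\}\big)+O\big(s\sqrt{\min\{S_{13},S_{23}\}}\big).$$
Given the marks of replicas 1 and 2, the first summand has mean zero by (20). The remainder has mean at most $Cs\int\sqrt{s'}\,\zeta(ds')\le Cs/\sqrt\beta$ in absolute value. This proves (23).

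*Step 4: Counting many replicas.* Let $M_{ab}$ be $1/n$ times the sum of the positive parts of the forward margins of $v^a$ towards $v^b$. By (5), (6) and the second moment bound on $\pi_v$,
$$M_{ab}\le-CB_{ab}+o_\beta(1).\tag{25}$$

Fix $s\in(0,s_0)$ and an integer $N$, and put $a=\log(1+Z(s)/s)$. Consider replicas $v^0,\dots,v^{2N}$. Let $f_i^0$ be the smaller margin of $v^0$ at coordinate $i$, and put $j_i=\lfloor\max\{f_i^0,0\}/\sqrt s\rfloor$. On the typical event $\sum_ij_i\le Cn/\sqrt s$. Hence, the pair $(v^0,j)$ has at most $e^{C_sn}$ possible values.

For each fixed value of this pair, define the code length
$$\mathcal D(v)=\sum_{i:v_i\ne v_i^0}(a+j_i)+|\mathbb X|e^{-a}\sum_ie^{-j_i}.$$
Factorizing over the coordinates shows that $\sum_ve^{-\mathcal D(v)}\le1$.

Put $d^l=v^{2l}-v^{2l-1}$ and $H=\sum_{l=1}^Nd^l(d^l)^{\mathsf T}$. For fixed vectors, $\operatorname{tr}(KH)$ has mean $o(n)$ and is $C\|H\|_F$-Lipschitz in $U$. Apply (3) with $t=(C_s+1)n+\sum_{l=1}^{2N}\mathcal D(v^l)$, and sum over all choices. With probability at least $1-2e^{-n}$, every choice satisfies
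$$|\operatorname{tr}(KH)|\le C\|H\|_F\sqrt{t/n}+o(n).$$

For the actual replicas, (19) and $e^{-a}Z(s)\le s$ give
$$\mathcal D(v^l)/n\le C\big(aS_{0l}+M_{0l}/\sqrt s+s\big)+o_\beta(1).$$
Consequently, in the limiting array,
$$\Big|\frac1N\sum_{l=1}^NB_{2l-1,2l}\Big|\le\frac{C\|H\|_F}{n\sqrt N}\Big\{\frac{C_s+1}N+s+\frac1N\sum_{l=1}^{2N}\Big(aS_{0l}+\frac{M_{0l}}{\sqrt s}\Big)+o_\beta(1)\Big\}^{1/2}.\tag{26}$$
Here $\|H\|_F/n$ is a continuous function of the pairwise distances.

Let $I=(s-\eta,s+\eta]$ satisfy $\zeta(I)>0$, with $\eta<s$. Let $E_q$ be the event that all distances among $q$ replicas lie in $I$. On $E_q$, (21) shows that a new replica can be within $s-\eta$ of at most one of them. It also shows that the new replica is within $s+\eta$ of all of them as soon as it is within $s+\eta$ of one.

By (20), the conditional probability of $E_{q+1}$ on $E_q$ is therefore
$$\frac{\zeta(I)+(q-1)\big(1-\zeta([0,s-\eta])\big)}q>0,$$
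whatever the marks of the first $q$ replicas are. Thus, given $E_{2N+1}$, the marks of each pair have the same law as those of replicas 1 and 2 given $S_{12}\in I$.

On $E_{2N+1}$, we have $|d^l\cdot d^{l'}|/n\le2\eta$ for $l\ne l'$. Hence
$$\frac{\|H\|_F^2}{n^2N}\le(s+\eta)^2+4N\eta^2 .$$
Take the conditional expectation of (26), and use Jensen's inequality and (25). Let $\eta\to0$, using differentiation of measures, and then let $N\to\infty$. For $\zeta$-almost every $s\in(0,s_0)$,
$$\varrho(s)\le C\big\{\ell(s)^2+\sqrt s\,|\varrho(s)|+o_\beta(1)\big\}^{1/2}.$$
Since $\sqrt s\le\ell(s)$, we conclude that
$$\varrho(s)\le C\ell(s)+o_\beta(1).\tag{27}$$

Two replicas disagree on at least $cSn$ coordinates, so $\pi_v((-\infty,r])\ge cS-M/r$ for every $r>0$. By (19), (25) and (27), for $\zeta$-almost every $s\in(0,s_0)$,
$$\pi((-\infty,2r])\ge cs-Cs\ell(s)/r-o_\beta(1).\tag{28}$$

*Step 5: Zero temperature.* Let $\nu_\beta(ds)=\frac\beta2s\,\zeta(ds)$, and let $\nu$ be a weak limit as $\beta\to\infty$. A diagonal choice of sufficiently large $n$ gives an admissible sequence with this limit. Statement 1 follows from (19).

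By (22) and (23), $\nu_\beta([0,s'])\le\chi_\beta(s')\le C\delta(s')+C\theta\sqrt\beta$ for $\zeta$-almost every $s'\in(0,s_0)$. Taking the supremum over such $s'<s$, and then letting $\beta\to\infty$, gives $\nu([0,s))\le C\delta(s)$. This proves statement 2.

Every $s\in\operatorname{supp}\nu\cap(0,s_0)$ is a limit of points at which (23), (27) and (28) hold. Moreover, $\chi_\beta\to\chi$ locally uniformly on $(0,\infty)$, and $\ell$ is continuous. Statement 3 follows on taking $r$ to be a large multiple of $\ell(s)$. ∎

## Appendix D: Proof of Proposition IV.1

Fix an attainable $\pi$ and take the sequence of Lemma C.1. Then $\bar\pi=\pi$, Lemma B.2 applies, and (15) holds for every $Q>P(r)$. By (13), $P$ is absolutely continuous, $P(0)=0$, and
$$P'\le C\chi(P)+C\omega(P).\tag{29}$$
All constants below are independent of $\pi$.

*Step 1: Upper bounds.* Put $\Gamma(s)=1+\sup_{s'\ge s}\chi(s')/\sqrt{s'}$, which is finite and nonincreasing. Wherever $P\ge s$, (29) gives $(\sqrt P)'\le C\Gamma(s)$. Hence
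$$P(r)\le\big(\sqrt s+C\Gamma(s)r\big)^2,\qquad Z(s)=\int_0^\infty P(t\sqrt s)e^{-t}dt\le C\Gamma(s)^2s .\tag{30}$$
By Lemma C.1, every support point $s\in(0,s_0)$ of $\nu$ satisfies
$$\chi(s)/\sqrt s\le C\sqrt{\log(e+\Gamma(s))}.$$

On a gap of the support, $\chi$ is affine with nonnegative coefficients. So $\chi(s)/\sqrt s$ is largest at an endpoint of the gap. The ratio is also bounded for $s\ge s_0$. It follows that
$$\Gamma(s)\le C\sqrt{\log(e+\Gamma(s))}$$
at each support point in $(0,s_0)$, and thus $\Gamma(s)\le C$ there. Below a smallest support point, if there is one, $\chi$ is linear. Together with (30), we obtain
$$\chi(s)\le C\sqrt s,\qquad P(r)\le Cr^2,\qquad p(r)\le Cr,\qquad \ell(s)\le C\sqrt s .\tag{31}$$
Lemma C.1 now gives a constant $C_2$ with
$$P(C_2\sqrt s)\ge cs\qquad\text{for }s\in\operatorname{supp}\nu\cap(0,s_0).\tag{32}$$

*Step 2: The support has no large gaps.* For $s>0$, let $s_-$ be the supremum of $\{0\}\cup(\operatorname{supp}\nu\cap[0,s))$. By (31),
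$$\chi(t)\le\nu([0,s))+t\chi(s)/s\le C\sqrt{s_-}+Ct/\sqrt s .$$
Thus (29) becomes
$$P'\le C\sqrt{s_-}+CP/\sqrt s+C\omega(P).\tag{33}$$

Since $\pi\in\mathcal K$, there is a constant $R$ with $P(R)\ge1/2$. By (33),
$$R\ge c\int_0^{1/2}\frac{dt}{\sqrt{s_-}+t/\sqrt s+\omega(t)} .$$
The integral diverges as $s_-\to0$. So, for each fixed $s$, the number $s_-$ is bounded below by a positive constant.

Next, let $s$ be a small support point. Distinguishing $t\le s^2$ from $t>s^2$ shows that $\omega(t)\le s+t/\sqrt s$. Grönwall's inequality, applied to (33) on $[0,C_2\sqrt s]$, gives
$$P(C_2\sqrt s)\le C\sqrt s\,(\sqrt{s_-}+s).$$
Comparison with (32) yields $s_-\ge cs$ for all support points below a constant $s_1\in(0,s_0)$. The preceding paragraph bounds $(s_1)_-$ from below. Together, these facts imply
$$\operatorname{supp}\nu\cap[cs,s]\ne\emptyset\qquad\text{for all }0<s\le s_1 .\tag{34}$$

*Step 3: Lower bounds.* By (32) and (34), $P(r)\ge cr^2$ for small $r$. The function $\Lambda^+(r)$ is nondecreasing. So (13), (16) and (31) give, for $0\le r'\le r$,
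$$p(r)\ge p(r')-\Lambda^-(r)-C\omega(P(r))\ge p(r')-Cr^{3/2}L(r).$$
Averaging over $r'\in[0,r]$ shows that $p(r)\ge cr$ for small $r$.

Every attainable law is therefore carried by $[0,\infty)$ and has a density satisfying
$$cr\le p(r)\le Cr\qquad\text{for }0<r\le r_1 .$$

*Step 4: Finite systems.* Fix $r<r'$, and relax the constants by a factor of two. Attainable laws have no atoms. Hence, the closure of the set of laws in $\mathcal K$ that violate the claimed inequalities contains no attainable law.

By Definition III.1, each point of this closure has a neighborhood and an $\eta>0$ such that the neighborhood contains the margin law of an $\eta$-optimal vector only with exponentially small probability. The closure is compact, so finitely many neighborhoods cover it. A union bound completes the proof. ∎

## Appendix E: Proofs of Propositions IV.2 and IV.3

*Proposition IV.2.* Consider the original spin glass along a subsequence that defines $\nu$, and pass to the limits of Appendix B. By (7), Proposition IV.1 applies to its replicas. Hence $cr\le p(r)\le Cr$ for small $r$, and (15) and (16) hold with $Q=Cr^2$.

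By (13) and (15),
$$cr\le C\chi(Cr^2)+C\omega(Cr^2).$$
The last term is $o(r)$. This proves the lower bound in (1).

For the upper bound, take $r=C_0\delta(s)$. By (13), (14) and (16),
$$\nu([0,s])\le Cr\big(1+L(r)\chi(r)\big).\tag{35}$$
We also use the identity
$$\chi(s)=s\int_s^\infty\nu([0,t])\,t^{-2}\,dt .\tag{36}$$
Since $\chi$ is bounded, (35) and (36) first give $\chi(s)\le C\sqrt s\,L(s)^{3/2}$. Then $L(r)\chi(r)$ is bounded. A second application gives $\nu([0,s])\le C\delta(s)$ and $\chi(s)\le C\delta(s)$. These are the upper bounds in (1) and (2).

Finally, for $s\le\varepsilon$,
$$\nu([0,\varepsilon])\ge\chi(s)-s\chi(\varepsilon)/\varepsilon\ge c\sqrt s-Cs\sqrt{L(\varepsilon)/\varepsilon}.$$
Choosing $s$ as a small multiple of $\varepsilon/L(\varepsilon)$ proves the lower bound in (2). Comparing the two bounds in (2) gives the statement on the support. ∎

*Proposition IV.3.* Take any subsequence of dimensions. By compactness of $\mathcal K$, some law is attainable along it. Apply Lemma C.1 and (34) within this subsequence.

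After decreasing $c$, the open interval $(c\varepsilon,\varepsilon)$ has positive $\nu$-mass. It therefore has positive $\zeta$-mass for arbitrarily large fixed $\beta$. By (7), along a further subsequence, there are two $(\eta/4)$-optimal vectors at such a distance with probability bounded away from zero.

By concentration of minima,
$$\min_{c\varepsilon\le S\le\varepsilon}\big(\mathcal E(v)+\mathcal E(v')\big)\le2\min\mathcal E+\eta n$$
with probability tending to one along that subsequence. Both vectors of a minimizing pair are then $\eta$-optimal. Since the initial subsequence was arbitrary, the proposition follows. ∎
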